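# The Price of Sample Reuse in Robust Hard Thresholding: Divergence and a Quadratic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Hard Thresholding (Liu, Li and Caramanis, 2019) solves $k$-sparse linear regression in dimension $d$ under bounded 4-th moments, using $O(k\log d)$ fresh samples in each iteration. Its authors conjectured that only the proof needs fresh samples. We show that the algorithm needs them, and we determine the cost of doing without. (a) On a noiseless, well-conditioned model, the algorithm with reused samples never comes close to the true parameter, even with polynomially many samples in $d$. This holds for median-of-means, for the trimmed mean, and for a general class of monotone estimators. (b) Retuning the number of blocks or the trimming level lowers the cost to $k^2$ samples, up to logarithmic factors, and no further. (c) Under heavy tails, one corrupted sample in every other batch defeats the algorithm even with fresh samples. (d) No coordinate-wise gradient estimator of any kind satisfies the Robust Descent Condition uniformly over sparse parameters with $o(k^2\log d/\log k)$ samples. This is tight up to the factor $\log k$.

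## 1 Introduction

Robust gradient methods give a simple recipe for $M$-estimation with heavy-tailed or corrupted data: run a first-order algorithm, and replace each average of sample gradients by a robust estimate of their mean [YCRB18, PSBR20]. Liu, Li and Caramanis [LLC19] carried this recipe to sparse problems. Their algorithm, Robust Hard Thresholding (RHT), estimates each coordinate of the gradient separately, by median-of-means (MOM) or by a trimmed mean. It takes a gradient step and keeps the largest coordinates. It runs in nearly linear time and matches the sub-Gaussian rate under bounded 4-th moments.

This guarantee is proved with *sample splitting*: every iteration uses a new batch. In footnote 2 of [LLC19] the authors state their belief that splitting is an artifact of the analysis, and their experiments reuse one sample throughout. The belief is natural. The iterates are sparse, the risk is a well-conditioned quadratic, and the estimator discards extreme values. We ask whether it is true, and if not, how many samples reuse requires.

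**Main Contributions.** We disprove the conjecture and show that the price of reuse is a factor of $k$. All our examples are noiseless linear models with condition number at most 8.

1. For every $q\ge4$ and every $k\le n\le d^{1/(2q)}/k^6$, we construct a design with bounded $q$-th moments on which every iterate of RHT with reused samples has error at least $\|\beta^*\|_2/2$. Without projection, the iterates diverge (Theorem 4.1).

2. The failure persists up to $n\asymp k^2/\log^2k$ over essentially the whole range of block counts and trimming levels (Theorem 4.2). A known argument shows that $O(k^2\log d)$ samples suffice (Proposition 4.1).

3. Heavy tails and corruption are treated separately in [LLC19]. We show that the two guarantees cannot simply be combined, since one outlier in every other batch undoes sample splitting (Theorem 4.3).

4. We prove a nearly tight quadratic lower bound for the Robust Descent Condition (RDC) itself. It holds for arbitrary coordinate-wise estimators, with no computational restriction (Theorem 4.4).

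To illustrate item 1, take $k=\lceil\log^2d\rceil$, $q=4$, and the MOM estimator prescribed in [LLC19]. With splitting, $O(\log^3d)$ samples in total give relative error $0.01$. With reuse, $d^{1/8-o(1)}$ samples do not give relative error below $1/2$, whatever the stopping time.

### Related work

**Sample splitting and uniform bounds.** Fresh batches are a standard device in the analysis of iterative estimators [BWY17, PSBR20]. The alternative is to control the gradient error at all parameters at once, as [YCRB18, GM22] do in low dimensions. Depersin [Dep20] obtains uniform MOM bounds over sparse vectors from VC theory. The closest work to ours is that of Zhou, Zhang, Zhang and Wang [ZZZW26]. They reuse data in a first stage of RHT, with order $k\log d$ blocks, and split only in a second stage. They also give a lower bound for uniform gradient estimation, by reduction to covariance estimation on a fixed support. To our knowledge, neither a failure of RHT under reuse nor a quadratic lower bound for uniform gradient estimation under four moments was known.

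**Sparse recovery under weak moments.** Lecué and Mendelson [LM17] showed that basis pursuit can need polynomially many samples in $d$ when only a fixed number of moments is bounded, while $\ell_0$-minimization needs $O(k\log d)$. We borrow their observation that such designs contain columns with huge isolated entries. Robust gradients are meant to remove exactly these entries, and with fresh samples they do. The new step is to make the algorithm find those columns by itself. Merad and Gaïffas [MG22] combine trimmed gradients with mirror descent. Our results on iterates concern hard thresholding only.

**Overfitting by data reuse.** Adaptively chosen queries can overfit a sample [HU14, DFH+15], and gradient descent can overfit specially constructed convex losses [AKL21]. Our examples share this theme, but the loss is ordinary least squares and only the covariate distribution is ours to choose. Theorem 4.2 also uses the familiar bias of robust means on skewed data (see [YCRB18]). Theorem 4.4 is a two-point argument, as are the lower bounds for mean estimation in [DLLO16].

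**Notation.** $P_{k'}$ keeps the $k'$ coordinates of largest magnitude, with ties broken arbitrarily. $\Pi_R$ is the projection onto the centered Euclidean ball of radius $R$, and $\Pi_\infty$ is the identity. We write $e_j$ for a standard basis vector and $\mathbf 1_A$ for the indicator vector of $A$. The letters $c,C$ denote positive universal constants. Throughout, $k$ exceeds a sufficiently large universal constant.

## 2 Problem formulation

**Model 2.1 (Noiseless sparse regression).** For $q\ge4$, the class $\mathcal P_q$ consists of the models $y=\langle x,\beta^*\rangle$ with the following properties.

- The parameter $\beta^*\in\mathbb R^d$ is a $k$-sparse unit vector.
- The covariate $x$ is symmetric. The extreme eigenvalues $\mu_\alpha\le\mu_L$ of its covariance $\Sigma$ satisfy $\mu_L\le1$ and $\rho:=\mu_L/\mu_\alpha\le8$.
- For every $v$, $\|\langle x,v\rangle\|_{L_q}\le C_0\sqrt q\,\|\langle x,v\rangle\|_{L_2}$, where $C_0$ is a sufficiently large universal constant.

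Given $n$ i.i.d. samples and a univariate estimator $\hat\mu:\mathbb R^n\to\mathbb R$, the gradient $G(\beta)=\Sigma(\beta-\beta^*)$ is estimated by
$$
\widehat G_j(\beta)=\hat\mu\big((-x_{ij}r_i)_{i\le n}\big),\qquad r_i=y_i-\langle x_i,\beta\rangle .
$$
RHT starts from $\beta^0=0$ and iterates
$$
\beta^{t+1}=\Pi_R\Big(P_{k'}\big(\beta^t-\eta\,\widehat G(\beta^t)\big)\Big). \tag{1}
$$
In *RHT with splitting*, step $t$ uses its own batch of $n$ samples. In *RHT with reuse*, all steps use the same $n$ samples. The parameters in [LLC19] are $\eta=1/\mu_L$ and $k'=\lceil4\rho^2k\rceil$. Our lower bounds hold on the larger range
$$
1/k\le\eta\le1/\mu_L,\qquad k\le k'\le k^2,\qquad 1\le R\le\infty. \tag{2}
$$

**Definition 2.1 (RDC [LLC19]).** The estimator $\widehat G$ satisfies the $(\alpha,\psi)$-RDC if, for all $k'$-sparse $\beta$ and $\beta'$,
$$
\big|\langle\widehat G(\beta)-G(\beta),\beta'-\beta^*\rangle\big|\le\big(\alpha\|\beta-\beta^*\|_2+\psi\big)\|\beta'-\beta^*\|_2. \tag{3}
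$$

The Meta-Theorem [LLC19, Theorem 3.1 and its proof] shows that, for their parameters, the $(\mu_\alpha/32,0)$-RDC implies
$$
\|\beta^t-\beta^*\|_2\le\Big(1-\frac1{8\rho}\Big)^t\|\beta^*\|_2. \tag{4}
$$
For a *fixed* $\beta$, MOM with $4.5\lceil\log d\rceil$ blocks satisfies (3) with these constants, with high probability, once $n\ge Ck\log d$ [LLC19, proof of Corollary 4.3]. This gives (4) for RHT with splitting on all of $\mathcal P_4$.

## 3 Robust Hard Thresholding with reused samples

### Gradient estimators

We call $\hat\mu$ *monotone* if it is nondecreasing in each argument. We call it *equivariant* if $\hat\mu(av+b\mathbf 1)=a\hat\mu(v)+b$ for all real $a,b$. For permutation-invariant $\hat\mu$, let $\phi(j)$ be its value on a vector with $j$ ones and $n-j$ zeros. Set
$$
s=\lceil\log d/\log k\rceil .
$$
MOM with $B$ blocks always uses one fixed partition into blocks of equal size, so $B$ divides $n$. For even $B$, the median is the midpoint of the two middle values.

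**Definition 3.1.** An estimator is *admissible* if it is of one of two kinds.

(♠): It is monotone, equivariant and permutation invariant, with $\phi(s)=0$ and $\phi(\lfloor k/24\rfloor)\ge1/n$.

(♣): It is MOM with $B$ blocks, where $2s<B\le k/(36\log k)$.

The conditions on $\phi$ say that the estimator withstands $s$ outliers but responds to $k/24$ of them. They hold for the trimmed mean and the Winsorized mean with $B$ values cut on each side, whenever $s\le B<\lfloor k/24\rfloor$. The MOM estimator of [LLC19] is admissible once $k\ge C\log d\log\log d$.

### How reuse fails

A robust mean suppresses the size of an outlier, but it still registers its presence, because one large entry shifts the order statistics by one place. The change is tiny. Hard thresholding, however, only compares coordinates, so a tiny advantage decides which ones it keeps.

In our design, about $k/12$ samples each carry one huge entry, in a random irrelevant column. RHT then runs through a cycle of length two.

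- In the first step, these columns narrowly beat all other irrelevant columns and enter the support.
- In the second step, the same samples all have huge residuals. There are now too many large values to discard, and the estimate of the true coordinate is thrown in the wrong direction. A further group of columns displaces the spiked ones from the support, and the cycle restarts.

With a fresh batch, the selected columns have no spikes in the second step, and nothing goes wrong.

## 4 Main Results: Limits of Robust Hard Thresholding and the RDC

### 4.1 Heavy tails without sample splitting

Our first result is proved in Appendix A.

**Theorem 4.1.** *Let $q\ge4$ and $k\le n\le d^{1/(2q)}/k^6$. There is a model in $\mathcal P_q$ such that, for every admissible estimator, the following holds with probability at least $1-1/k$. For all parameters in (2), RHT with reuse satisfies*
$$
\|\beta^t-\beta^*\|_2\ge1/2\qquad\text{for every }t\ge0 .
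$$
*If $R=\infty$, then $\|\beta^t-\beta^*\|_2\to\infty$.*

*Sample complexity.* Under any fixed number of moments, reuse changes the dependence on $d$ from logarithmic to polynomial. This is the behavior of basis pursuit with no robustification [LM17]. We have not optimized the exponent $1/(2q)$.

*Noise.* The theorem extends to any noise variance $\sigma^2$, with probability $1-2/k$. Take independent noise that equals $\pm\sigma\sqrt{nk}$ with total probability $1/(nk)$ and is zero otherwise. It vanishes on the whole sample with probability at least $1-1/k$.

One can escape Theorem 4.1 by discarding about $k$ values per coordinate. The estimator then becomes biased. The next two results, proved in Appendix B, show where the two effects balance.

**Theorem 4.2.** *Let $d\ge k^{64}$, $k\le n\le ck^2/\log^2k$ and $2s<B\le cn$. Let $\hat\mu$ be MOM with $B$ blocks, or the mean after trimming $B$ values on each side. There is a model in $\mathcal P_4$ such that, with probability at least $1-1/k$, RHT with reuse satisfies $\|\beta^t-\beta^*\|_2\ge1/2$ for every $t\ge0$ and all parameters in (2).*

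**Proposition 4.1.** *Consider any model in $\mathcal P_4$, with $\eta=1/\mu_L$ and $k'=\lceil4\rho^2k\rceil$. Let $B\ge Ck\log d$ and $n\ge CkB$. With probability at least $1-d^{-2}$, MOM with $B$ blocks satisfies the $(\mu_\alpha/32,0)$-RDC, even if $B/4$ samples are arbitrarily corrupted. Hence RHT with reuse satisfies (4).*

*Tightness.* Proposition 4.1 follows the approach of [Dep20, ZZZW26], and we include it only for comparison. For $k^{64}\le d\le k^{O(1)}$, the two results identify the sample complexity of optimally tuned RHT with reuse as $k^2$, up to logarithmic factors.

### 4.2 Heavy tails with arbitrary corruption

The adversary of [LLC19, Definition 2.1] sees all samples before changing any. It can therefore use one batch to point the algorithm at the spikes of the next. We assume that the batches, and the MOM blocks, are fixed in advance and known to the adversary. The proof is in Appendix A.

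**Theorem 4.3.** *Take the model of Theorem 4.1, an admissible estimator, and $T$ independent batches of size $n$. With probability at least $1-2T/k$, an adversary can change at most one sample in every other batch so that RHT with splitting satisfies $\|\beta^t-\beta^*\|_2\ge1/2$ for every $t\le T$ and all parameters in (2). The changed samples still satisfy $y=\langle x,\beta^*\rangle$.*

*Robustness.* The corrupted fraction is at most $1/(2n)$. Each individual call of $\hat\mu$ sees at most one corrupted value, which it is built to withstand. The failure comes entirely from the lost independence between batches.

### 4.3 A lower bound for the Robust Descent Condition

The results above use monotonicity. They do not cover, for example, estimators that add independent noise to each coordinate, and we leave open how the iterates behave for those. For the RDC we need no such assumption. Call $\widehat G$ *coordinate-wise* if
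$$
\widehat G_j(\beta)=\hat\mu_j\big((-x_{ij}r_i)_{i\le n}\big)
$$
for arbitrary measurable functions $\hat\mu_j$, which may depend on $j,n,k,d$.

**Theorem 4.4.** *Let $k^{18}\le d\le e^k$ and*
$$
n\le\frac{k^2\log d}{400\log k}.
$$
*For every coordinate-wise estimator there is a model in $\mathcal P_4$ such that, with probability at least $1/4$, inequality (3) fails for some $k$-sparse $\beta,\beta'$, even with $\alpha=\mu_\alpha$ and $\psi=1/50$.*

*Pointwise and uniform guarantees.* Proposition 4.1 matches this bound up to $O(\log k)$. Thus coordinate-wise estimators achieve (3) at one parameter with $O(k\log d)$ samples, but need about $k^2\log d$ samples to achieve it at all sparse parameters. In particular, the RDC in [LLC19, Corollary 4.3] must be read pointwise, which is how it is proved there. No better univariate estimator can remove the quadratic cost from an analysis that relies on the uniform condition.

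The proof, in Appendix C, constructs two designs whose population gradients have opposite signs on $k$ coordinates. At a suitable data-dependent $\beta$, each of these coordinates of the sample gradients looks the same under both designs.

## References

[AKL21] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[BWY17] S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.*, 2017.

[Dep20] J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[DLLO16] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

[GM22] S. Gaïffas, I. Merad. Robust supervised learning with coordinate gradient descent. arXiv:2201.13372.

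[HU14] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

[LLC19] L. Liu, T. Li, C. Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

[LM17] G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 2017.

[MG22] I. Merad, S. Gaïffas. Robust methods for high-dimensional linear learning. arXiv:2208.05447.

[PSBR20] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B*, 2020.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[YCRB18] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.

[ZZZW26] K. Zhou, X. Zhang, W. Zhang, D. Wang. Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.

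---

**Notations in Appendix.** Each design is a mixture of several types of rows, and coordinates that are not specified are zero. To make a design symmetric, we multiply each row by an independent random sign. This does not change the products $x_{ij}r_i$, so we suppress the sign. We call $(x_{ij}r_i)_{i\le n}$ the *input* of coordinate $j$. For an equivariant estimator, the vector that is thresholded in (1) is
$$
\tilde\beta_j=\beta_j+\eta\,\hat\mu\big((x_{ij}r_i)_{i\le n}\big).
$$
We use without comment that $\|\sum_jv_j\zeta_j\|_{L_q}\le C\sqrt q\|v\|_2$ for independent centered $\zeta_j$ bounded by 2. Other symbols are local to each appendix.

## A Proofs for the divergence example

### A.1 Properties of admissible estimators

Every admissible estimator is monotone and equivariant. Consequently
$$
|\hat\mu(v)-\hat\mu(v')|\le\|v-v'\|_\infty. \tag{5}
$$

**Lemma A.1.** *Let $\hat\mu$ be admissible.*

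*(a) If $|I|\le s$, then $\min_{i\notin I}v_i\le\hat\mu(v)\le\max_{i\notin I}v_i$ for every $v$.*

*(b) Let $\mathcal A\subset[n]$ with $|\mathcal A|\ge k/24$. Let $v^0$ vanish on $\mathcal A$, with all its nonzero entries in $[1/36,1/25]$.*

- *In case (♠), assume that the nonzero entries are distinct and fill at least half of the positions.*
- *In case (♣), assume that they fill at least half of every block, that every block meets $\mathcal A$, and that the block means are distinct.*

*Then $m_0:=\hat\mu(v^0)\in[1/72,1/25]$, and there is a nonempty $\mathcal A'\subseteq\mathcal A$ such that*
$$
\hat\mu(\mathbf 1_{\mathcal A'})\ge1/n,\qquad \hat\mu(v^0+Me_i)>m_0\quad\text{for all }i\in\mathcal A',\ M\ge n. \tag{6}
$$

*Proof.* (a) In case (♣), a strict majority of the blocks avoid $I$, and their means lie in the stated interval. In case (♠), let $M=\max_{i\notin I}v_i$. Then $v\le M\mathbf 1+M'\mathbf 1_I$ for some $M'\ge0$, so $\hat\mu(v)\le M+M'\phi(s)=M$. Applying this to $-v$ gives the lower bound.

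(b) The bound $m_0\le1/25$ follows from (a).

In case (♠), equivariance gives $\phi(j)+\phi(n-j)=1$. So $\phi(j)\ge1/2$ for $j\ge n/2$, and $m_0\ge1/72$. Take $\mathcal A'=\mathcal A$, for which the first part of (6) holds by Definition 3.1. Let $a_1>\dots>a_j>0$ be the nonzero entries of $v^0$. After sorting, $v^0+Me_i$ is $(M,a_1,\dots,a_j,0,\dots)$. This dominates $(1+\delta)(a_1,\dots,a_j,0,\dots)$ for some $\delta>0$. Hence $\hat\mu(v^0+Me_i)\ge(1+\delta)m_0$.

In case (♣), all block means are at least $1/72$, and so is $m_0$. Let $\mathcal A'$ be the part of $\mathcal A$ in the $\lfloor B/2\rfloor+1$ blocks with the smallest means. These blocks form a strict majority, so $\hat\mu(\mathbf 1_{\mathcal A'})\ge B/n$. Adding $Me_i$ moves one of them to the top. The order statistic of rank $\lfloor B/2\rfloor+1$ strictly increases and no other decreases, so the median strictly increases. ∎

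### A.2 The design

Set
$$
p=\frac1{nk^2},\qquad\kappa=\frac1{nk^4},\qquad\tau=\frac1{nk^7},\qquad H=n^2k^{11},\qquad\pi=\frac k{12n}.
$$
Partition the coordinates as $\{0\}\cup J\cup F$ with $|J|=\lceil H^q\rceil$, and fix $F_0\subset F$ with $|F_0|=k^2$. This is possible because $d\ge(kH)^q$. Let $\beta^*=e_0$. The rows have four types.

| Type | Probability | Covariates |
|---|---|---|
| $F$-row | $1/8$ | independent signs on $F$ |
| $J$-row | $1/8$ | independent signs on $J$ |
| signal row | $3/4-\pi$ | $x_0=u$, and $x_a=u(p-b_a)$ for $a\in J$ |
| spike row | $\pi$ | $x=\frac15e_0+\tau\mathbf 1_{F_0}+He_a$, with $a$ uniform in $J$ |

Here $u$ is uniform on $[1/6,1/5]$, the $b_a$ are Bernoulli$(p)$, and all are independent. We call the index $a$ of a spike row its *address*, and write $a_i$ for the address of row $i$.

**Lemma A.2.** *This model belongs to $\mathcal P_q$, and $\mu_L\ge1/8$. With probability at least $1-1/k$, the following hold.*

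*(E1) The set $\mathcal A$ of spike rows has size in $[k/24,k/6]$, and their addresses are distinct.*

*(E2) Lemma A.1(b) applies to $\mathcal A$ and to the vector $v^0$ that equals $u_i^2$ on signal rows and $0$ elsewhere.*

*(E3) For each $a\in J$, at most $s$ signal rows have $b_{ia}=1$. If $a$ is an address, none does.*

*Proof.* The first three types contribute a diagonal matrix to $\Sigma$. Since $\pi\le1/12$, its entry at coordinate $0$ lies in $[1/54,1/25]$. Its other entries lie in $[1/8,1/8+p]$. The spike rows add a positive semidefinite matrix of norm at most
$$
\pi\big(1/5+k\tau+H|J|^{-1/2}\big)^2\le1/192 .
$$
Thus $\mu_\alpha\ge1/54$ and $1/8\le\mu_L\le1/7$, so $\rho\le8$.

Let $v$ be a unit vector. On each of the first three types, $\|\langle x,v\rangle\|_{L_q}\le C\sqrt q$. On spike rows this norm is at most $1/4+H(|J|^{-1}\sum_a|v_a|^q)^{1/q}\le5/4$. Hence the model is in $\mathcal P_q$.

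The mean of $|\mathcal A|$ is $k/12$. By Chernoff's bound and a union bound over pairs, (E1) fails with probability at most $2e^{-k/96}+k^2/|J|$.

For (E2) in case (♣), each block has $n/B\ge36\log k$ rows. By Hoeffding's inequality, fewer than half of them are signal rows with probability at most $e^{-n/(18B)}\le k^{-2}$. The block has no spike row with probability at most $e^{-k/(12B)}\le k^{-3}$. Summing over blocks gives at most $1/(18k)$. In case (♠), fewer than $n/2$ rows are signal rows with probability at most $e^{-n/18}$. Outside these events, the distinctness conditions hold almost surely.

The first part of (E3) fails with probability at most $d(np)^{s+1}\le k^{-s-2}$, because $d\le k^s$. The second fails with probability at most $(k/12)np=1/(12k)$. The total is less than $1/k$. ∎

### A.3 The two-step cycle

We now assume (E1)–(E3) and argue deterministically. By (2), we have $1/k\le\eta\le8$.

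Call $\beta$ an *even state* if
$$
z:=1-\beta_0\ge1,\qquad\beta_J=0,\qquad\|\beta_F\|_1\le\kappa z .
$$
For $A\subset J$ and $w>0$, call $\beta$ an *odd state for $A$ at level $w$* if it is $k'$-sparse and
$$
\beta_J\ge0,\qquad\beta_a\ge w\ \ (a\in A),\qquad|\beta_j|\le3w\ \ (j\ne0),\qquad\tfrac12\le1-\beta_0\le216nk^3w .
$$
Both kinds of state are at distance at least $1/2$ from $\beta^*$. Let $A'=\{a_i:i\in\mathcal A'\}$, with $\mathcal A'$ as in (6).

**Lemma A.3 (Selection).** *One step of (1) maps an even state to an odd state for $A'$. If $R=\infty$, the level is at least $z/(72nk^3)$. If also $z\ge4$, the new error is at least $z/2$.*

*Proof.* The residual is $u_iz$ on signal rows and $0$ on $J$-rows. It has magnitude at most $\kappa z$ on $F$-rows, and it lies in $[z/6,z/4]$ on spike rows. Put
$$
\omega=\eta pzm_0,\qquad\text{so that}\qquad\frac z{72nk^3}\le\omega\le pz .
$$

*Coordinate $0$.* The input has entries in $[0,z/20]$. Hence $1-z\le\tilde\beta_0\le1-z/2$.

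*Coordinates $j\in F$.* The input has entries of magnitude at most $\kappa z$. Hence $|\tilde\beta_j|\le9\kappa z<\omega$.

*Coordinates $a\in J$ that are not addresses.* The input is at most $pzv^0$ entrywise, and by (E3) it has at most $s$ negative entries. Monotonicity and Lemma A.1(a) give $0\le\tilde\beta_a\le\omega$.

*Addresses $a=a_i$.* By (E1) and (E3), the input is exactly $pz(v^0+Me_i)$, with $M=Hr_i/(pz)\ge n$. Monotonicity and Lemma A.1(a) give
$$
\omega\le\tilde\beta_a\le\eta pz/25\le3\omega .
$$
By (6), the first inequality is strict for $a\in A'$.

At most $1+k/6\le k'$ coordinates therefore exceed $\omega$ in magnitude. Thresholding keeps all of them, and they include $A'$. The thresholded vector has norm at most $z+3k\omega\le2z$. So $\Pi_R$ multiplies it by some $\lambda\in[1/(2z),1]$.

Set $w=\lambda\omega$. The first three conditions on an odd state follow. The new value $\beta_0^+$ of coordinate $0$ is either $0$ or $\lambda\tilde\beta_0$, so
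$$
\tfrac12\le1-\beta_0^+\le1+\lambda z\le3\lambda z\le216nk^3w .
$$
If $R=\infty$, then $w=\omega$. If also $z\ge4$, then $|\tilde\beta_0|\ge z/4>\omega$. So coordinate $0$ is kept, and $1-\beta_0^+\ge z/2$. ∎

**Lemma A.4 (Amplification).** *One step of (1) maps an odd state for $A'$ at level $w$ to an even state. If $R=\infty$, the new value of $z$ is at least $nk^{10}w/6$.*

*Proof.* Put $Z=216nk^3w$. We have $|\beta_0|\le Z$ and $\sum_{j\ne0}|\beta_j|\le3k^2w$. Define $V\in\mathbb R^n$ by $V_i=H\beta_{a_i}$ on spike rows and $V_i=0$ elsewhere. Then
$$
|r_i|\le3k^2w\ \text{ on $F$-rows and $J$-rows},\qquad|r_i+V_i|\le Z\ \text{ on signal and spike rows}.
$$
Since $V\ge Hw\mathbf 1_{\mathcal A'}$, (6) gives
$$
D:=\eta\,\hat\mu(V)\ge\frac{Hw}{nk}=nk^{10}w,\qquad\tau D\ge k^3w .
$$

*Coordinates $a\in J$.* Set aside the spike row with address $a$, if there is one, and the signal rows with $b_{ia}=1$. By (E1) and (E3), these are at most $s$ rows. The other entries of the input have magnitude at most $\max(pZ,3k^2w)=3k^2w$. By Lemma A.1(a),
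$$
|\tilde\beta_a|\le3w+24k^2w\le25k^2w .
$$

*Coordinates $j\in F\setminus F_0$.* Only $F$-rows contribute, so the same bound holds.

*Coordinates $j\in F_0$.* The input is within $\max(\tau Z,3k^2w)=3k^2w$ of $-\tau V$ in the sup norm. By (5), $|\tilde\beta_j+\tau D|\le25k^2w$. Hence $25k^2w<|\tilde\beta_j|\le2\tau D$.

*Coordinate $0$.* The input is within $Z$ of $-V/5$. By (5), $|\tilde\beta_0+D/5|\le9Z$. Hence $\tilde\beta_0\le-D/6$.

Since $|F_0|\ge k'$, thresholding keeps coordinate $0$ and $k'-1$ coordinates of $F_0$, and nothing else. The $\ell_1$ norm of the part in $F$ is at most
$$
2k^2\tau D\le12k^2\tau|\tilde\beta_0|\le\kappa|\tilde\beta_0| .
$$
Projection preserves this ratio and the negative sign of coordinate $0$. The result is an even state, with $z\ge D/6$ if $R=\infty$. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 4.1.* The point $\beta^0=0$ is an even state. On the event of Lemma A.2, Lemmas A.3 and A.4 show that the iterates alternate between even and odd states forever. Hence all errors are at least $1/2$.

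If $R=\infty$, each cycle multiplies $z$ by at least $k^7/432\ge2$. So the errors at even times tend to infinity. By the last claim of Lemma A.3, so do the errors at odd times. ∎

*Proof of Theorem 4.3.* Number the batches $0,\dots,T-1$ and require (E1)–(E3) in each. For each even $t\le T-2$, require also that no address $a$ of batch $t+1$ is an address of batch $t$ or has $b_{ia}=1$ in batch $t$. This extra condition fails with probability at most $k^2/|J|+1/(12k)$. All requirements therefore hold with probability at least $1-2T/k$.

For each such $t$, the adversary picks one row $i_0$ in the set $\mathcal A'$ of batch $t$. It sets $x_{i_0a}=H$ for every address $a$ of batch $t+1$. Since $\beta^*_J=0$, the row still satisfies the linear model.

Suppose $\beta^t$ is an even state. Then $\beta^t_J=0$, so the change affects no residual. Each address of batch $t+1$ now has input $pz(v^0+Me_{i_0})$ with $M\ge n$, and so $\omega<\tilde\beta_a\le3\omega$. All other inputs are as in the proof of Lemma A.3, and at most $1+k/3\le k'$ coordinates exceed $\omega$. That proof shows that $\beta^{t+1}$ is an odd state for the set of all addresses of batch $t+1$. Lemma A.4, applied to the unchanged batch $t+1$, shows that $\beta^{t+2}$ is an even state.

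If $T$ is odd, Lemma A.3 applies directly to the last batch. ∎

## B Tuning the estimator

We use two standard facts.

**(VC)** Let a class of sets have VC dimension $V\ge1$, and draw $N\ge CV$ i.i.d. points. With probability at least $1-e^{-cN}$, every set in the class has empirical frequency within $1/200$ of its probability. This is [Ver18, Theorem 8.3.23] combined with the bounded differences inequality. Unions or intersections of at most three half-spaces in $\mathbb R^m$ have $V=O(m)$. If the normals are $O(k)$-sparse vectors in $\mathbb R^d$, then $V=O(k\log d)$; see [Dep20, Section 2.1].

**(Gram)** If $X$ is an $N\times m$ matrix of independent signs, then $\|X^\top X-NI\|_{\rm op}\le C(\sqrt{Nm}+m)$ with probability at least $1-2e^{-m}$ [Ver18, Theorem 4.6.1].

### B.1 Many blocks or heavy trimming

**Proposition B.1.** *There are constants $c_1,C_1$ with the following property. Let $m=\min(k,\lfloor c_1B\rfloor)$ and $\ell=n/B$, and suppose that $C_1\le\ell\le m<d$. For either estimator in Theorem 4.2, there is a model in $\mathcal P_4$ such that, with probability at least $1-Ce^{-cm}$, every iterate of RHT with reuse has error at least $1$, for all parameters in (2).*

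*Proof.* We take $c_1$ small and $C_1$ large.

**The design.** Let $\beta^*=m^{-1/2}\mathbf 1_{[m]}$, and put
$$
p=1/2500,\qquad\gamma=p/80,\qquad h^2=40\sqrt\ell/\gamma .
$$
With probability $100/\ell$, draw a *skewed row* $x=h(\beta^*+\zeta/80)$. Here $\zeta_j=b_j-p$ for $j\le m$, with independent Bernoulli$(p)$ variables $b_j$. Otherwise draw, with equal probabilities, independent signs on $[m]$ (a *plain row*) or independent signs on the other coordinates.

The skewed rows contribute $O(h^2/\ell)=O(\ell^{-1/2})$ to $\Sigma$ in operator norm. They contribute $O(h^4/\ell)=O(1)$ to the fourth moment in each unit direction. So $\|\Sigma-I/2\|_{\rm op}=O(\ell^{-1/2})$, and the model is in $\mathcal P_4$.

**An invariant cone.** Consider the convex cone
$$
\mathcal C=\{u\in\mathbb R^m_{\ge0}:\max_ju_j\le40\min_ju_j\},
$$
viewed as a subset of $\mathbb R^d$. We claim that, with the stated probability,
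$$
-\beta\in\mathcal C\quad\Longrightarrow\quad\widehat G(\beta)\in\mathcal C. \tag{7}
$$
Given (7), induction shows that $-\beta^t\in\mathcal C$ for all $t$. Indeed, thresholding does nothing since $m\le k'$, and projection only rescales. Then $\beta^t\le0$ coordinate-wise, so $\|\beta^t-\beta^*\|_2\ge1$.

To prove (7), let $-\beta\in\mathcal C$ and $u=\beta^*-\beta\in\mathcal C$. Coordinates $j>m$ have zero input. Put $z=\langle\beta^*,u\rangle>0$ and $\nu=40z/\sqrt\ell$. The cone condition gives
$$
\|u\|_\infty\le40z/\sqrt m\le\nu,\qquad\|u\|_2\le40z=\sqrt\ell\,\nu .
$$
Fix $j\le m$. Call a skewed row *bad* if $b_j=1$ or $|\langle\zeta,u\rangle|>40z$. By Chebyshev's inequality, a skewed row is bad with probability at most $2p$. Any other skewed row has $x_j\in[-h\gamma,-h\gamma/2]$, because $m\ge C_1\ge4/\gamma^2$. It also has $r\in[hz/2,3hz/2]$. Therefore
$$
-\tfrac32\ell\nu\le x_jr\le-\tfrac14\ell\nu. \tag{8}
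$$

**Median-of-means.** In one block, each of the following statements holds except with the probability shown.

- There are between 50 and 150 skewed rows ($0.04$, by Chebyshev's inequality).
- None of them is bad ($100\cdot2p=0.08$).
- The plain rows contribute at most $6\nu$ in magnitude to the block mean ($0.04$, since this contribution has mean in $[0,\nu]$ and standard deviation at most $\nu$).

By (8), the block mean of the input lies in $[-240\nu,-6\nu]$ with probability at least $0.84$. This event says that $\ell^{-1}\sum_{i\in\text{block}}x_{ij}x_{i,[m]}$ lies in a slab of $\mathbb R^m$ determined by $u$. By (VC) and a union bound over $j$, it holds in a strict majority of blocks, for all $u$ and $j$ at once. Thus $\widehat G_j(\beta)\in[6\nu,240\nu]$ for all $j\le m$, which gives (7).

**Trimmed mean.** By Chernoff's bound, there are between $50B$ and $150B$ skewed rows. Condition on the row types. By (VC) applied to the skewed rows, at most $150B(2p+1/200)\le B$ of them are bad, for all $u$ and $j$ at once.

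Let $X$ be the $N\times m$ matrix of plain rows. By (Gram), $\|X^\top X-NI\|_{\rm op}\le\sqrt{nB}$, and so $\|X\|_{\rm op}^2\le2n$. The plain entries of the input sum to $(X^\top Xu)_j$, which has magnitude at most $nu_j+\sqrt{nB}\|u\|_2\le2n\nu$. Any $2B$ of them have total magnitude at most $\sqrt{2B}\|Xu\|_2\le2n\nu$.

By monotonicity, the trimmed sum lies between the two values obtained by sending all bad entries to $-\infty$ or all to $+\infty$. In either case every bad entry is trimmed, together with at most $2B$ others. Between $47B$ and $150B$ entries satisfying (8) remain, and the remaining plain entries have a sum of magnitude at most $4n\nu$. Since $B\ell=n$, the trimmed sum lies in $[-240n\nu,-6n\nu]$. Dividing by $n-2B$ gives (7).

The events used in both cases fail with total probability at most $Ce^{-cm}$. ∎

*Proof of Theorem 4.2.* If $B\le k/(36\log k)$, both estimators are admissible. Since $n\le k^2\le d^{1/8}/k^6$, Theorem 4.1 applies with $q=4$.

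Otherwise $m\ge c'k/\log k$ for a universal $c'>0$, while $1/c\le n/B\le36ck/\log k$. For small $c$, Proposition B.1 applies, and its failure probability is below $1/k$. ∎

### B.2 The matching upper bound

*Proof of Proposition 4.1.* Fix $j$. For each block, let $W=\frac Bn\sum_{i\in\text{block}}x_{ij}x_i-\Sigma e_j$. For a unit vector $\Delta$, Cauchy–Schwarz and the moment assumption give $\mathbb E\langle W,\Delta\rangle^2\le C\mu_L^2B/n$. Hence, with probability at least $0.9$,
$$
|\langle W,\Delta\rangle|\le C'\mu_L\sqrt{B/n}.
$$
By (VC) and a union bound over $j$, with probability at least $1-d^{-2}$ this holds in at least $0.89B$ blocks, for every $j$ and every $(k+k')$-sparse unit $\Delta$. It still holds in a strict majority after $B/4$ samples are changed. Therefore
$$
\|\widehat G(\beta)-G(\beta)\|_\infty\le C'\mu_L\sqrt{B/n}\,\|\beta-\beta^*\|_2
$$
for all $k'$-sparse $\beta$. Hölder's inequality gives (3) with $\psi=0$ and $\alpha=C'\mu_L\sqrt{(k+k')B/n}$. This is at most $\mu_\alpha/32$ when $n\ge CkB$. ∎

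## C Proof of the lower bound for the RDC

*Proof of Theorem 4.4.* Asymptotic notation refers to $k\to\infty$.

**Two designs.** Partition the coordinates as $\{0\}\cup S\cup J$ with $|S|=k$, and let $\beta^*=e_0$. Put
$$
\theta=\frac1{4\sqrt k},\qquad L=\lfloor\log_2\sqrt k\rfloor,\qquad H=k^2 .
$$
For $\sigma\in\{\pm1\}$, the design $Q_\sigma$ has the following rows, where $j$ ranges over $S$ and $a$ over $J$.

| Type | Probability | Covariates |
|---|---|---|
| $S$-row | $1/4$ | independent signs on $S$ |
| $J$-row | $1/4$ | independent signs on $J$ |
| base row | $1/4$ | $x_0=1$, $\ x_j=-\sigma b_j$ |
| level $\ell$, for $0\le\ell<L$ | $\frac32\theta2^{-\ell}$ | $x_0=2^{\ell/2}$, $\ x_j=\sigma2^{\ell/2}\zeta_j$ |
| spike row | $\theta2^{-L}$ | $x_j=\sigma/\sqrt k$, $\ x_a=\chi_a$ |

With the remaining probability, $x=0$. All the variables are independent, with these laws:

- $b_j$ is Bernoulli$(4\theta)$;
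- $\zeta_j$ equals $1$ with probability $2/3$ and $-2$ otherwise, so it is centered;
- $\chi_a$ equals each of $\pm H$ with probability $1/(2H^4)$, and is $0$ otherwise.

Let $v$ be a unit vector and $\bar v=k^{-1/2}\sum_{j\in S}v_j$. The levels and spike rows contribute $O(\theta L)=o(1)$ to $v^\top\Sigma v$. Hence, uniformly in $v$,
$$
4\,v^\top\Sigma v=(v_0-\sigma\bar v)^2+\|v_{S\cup J}\|_2^2+o(1).
$$
The extreme eigenvalues of $\Sigma$ are therefore $(3\pm\sqrt5)/8+o(1)$. In particular $\mu_L\le1$, $\rho\le8$ and $\mu_\alpha\le0.096$.

Level $\ell$ contributes $O(\theta2^{\ell})$ to $\mathbb E\langle x,v\rangle^4$, and these terms sum to $O(\theta2^L)=O(1)$. Each other type contributes $O(1)$. For spike rows, this holds because the $\chi_a$ are independent and symmetric with $\mathbb E\chi_a^4=1$. Thus both models belong to $\mathcal P_4$.

For $j\in S$ and $a\in J$, we have $\Sigma_{j0}=-\sigma\theta$ and $\Sigma_{ja}=0$. So every $\beta$ supported on $J$ satisfies
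$$
G_j(\beta)=\sigma\theta\qquad(j\in S). \tag{9}
$$

**A symmetric input.** For $j\in S$, define $g^{(j)}\in\mathbb R^n$ by $g^{(j)}_i=\sigma2^L$ on spike rows and $g^{(j)}_i=x_{ij}x_{i0}$ on all other rows. Its entries are i.i.d. The nonzero values of $\sigma g^{(j)}_i$ arise as follows.

- Base rows give $-1$ with probability $\theta$.
- Level $\ell$ gives $2^\ell$ with probability $\theta2^{-\ell}$, and $-2^{\ell+1}$ with probability $\theta2^{-\ell-1}$.
- Spike rows give $2^L$ with probability $\theta2^{-L}$.

Each of the values $\pm2^\ell$, for $0\le\ell\le L$, thus has probability $\theta2^{-\ell}$. So $g^{(j)}$ has the same law under $Q_{+1}$ and $Q_{-1}$.

Every real number is at distance at least $\theta$ from $\theta$ or from $-\theta$. Let
$$
E_\sigma=\{j\in S:|\hat\mu_j(-g^{(j)})-\sigma\theta|\ge\theta\}.
$$
It follows that $\mathbb E_{Q_{+1}}|E_{+1}|+\mathbb E_{Q_{-1}}|E_{-1}|\ge k$. Fix $\sigma$ with $\mathbb E_{Q_\sigma}|E_\sigma|\ge k/2$. Since $|E_\sigma|\le k$, under $Q_\sigma$ we have
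$$
\Pr\big(|E_\sigma|\ge k/4\big)\ge1/3. \tag{10}
$$

**A sparse parameter that produces this input.** Let $m=\lfloor\log d/(18\log k)\rfloor$. The assumptions give $1\le m\le k$ and $n\le0.09k^2m$. The expected number of spike rows is $n\theta2^{-L}\le n/(2k)$. By Markov's inequality, there are at most $km$ spike rows with probability at least $0.95$. Condition on such a choice of row types, and divide the spike rows into at most $k$ nonempty groups of size at most $m$.

Say that $a\in J$ *isolates* a group if $x_{ia}=H$ on that group and $x_{ia}=0$ on all other spike rows. A given column does so with probability at least
$$
(2H^4)^{-m}(1-H^{-4})^{km}\ge\tfrac12k^{-9m}\ge\frac1{2\sqrt d}.
$$
The columns are independent and $|J|\ge d/2$. So every group has an isolating column, except with probability $ke^{-\sqrt d/4}\le0.01$.

Let $A$ consist of one isolating column per group, and set
$$
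\beta=-\frac{2^L\sqrt k}{H}\,\mathbf 1_A .
$$
This vector is $k$-sparse, with $\|\beta\|_2\le k^{-1/2}$. At $\beta$, every spike row has residual $2^L\sqrt k$. Every other row that is nonzero on $S$ vanishes on $J$, and so has residual $x_{i0}$. Therefore the input of each $j\in S$ is exactly $g^{(j)}$, and $\widehat G_j(\beta)=\hat\mu_j(-g^{(j)})$.

**Conclusion.** With probability at least $1/3-0.06>1/4$, this $\beta$ exists and the event in (10) holds. By (9), there are then $\lceil k/4\rceil$ coordinates in $S$ with $|\widehat G_j(\beta)-G_j(\beta)|\ge\theta$. Let $v$ be the unit vector with equal magnitudes on these coordinates and signs matching the errors. The vector $\beta'=\beta^*+v$ is $k$-sparse, and
$$
\langle\widehat G(\beta)-G(\beta),\beta'-\beta^*\rangle\ge\theta\sqrt{k/4}=\frac18>0.096\sqrt{1+1/k}+\frac1{50}\ge\mu_\alpha\|\beta-\beta^*\|_2+\frac1{50}.
$$
Since $\|\beta'-\beta^*\|_2=1$, inequality (3) fails. ∎
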